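\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Det}{Det}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}

\title{{\Large\bfseries Combinatorial Types and the Sheets of the\\ Mahler Cusp at the Cube}\\[0.5em]
{\normalsize\itshape Two-term asymptotics for the radial stratum, regular triangulations and the hyperdeterminant}}
\author{Claude}
\date{Autonomous unpublished manuscript}

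\begin{document}
\maketitle

\begin{abstract}
We count the polytopes into which the cube breaks when its vertices slide along their rays,
\[
P(c)=\conv\{(1+c_q)q:q\in\{\pm1\}^n\},\qquad c_{-q}=c_q.
\]
The first main result is that the number of combinatorial types in this family is
\[
\Bigl(\frac{n!}{2^n}\,e^{O(\log^2n)}\Bigr)^{2^{n-1}}.
\]
The formula holds with or without vertex labels, and it is already attained by the simplicial types that occur arbitrarily close to the cube. It also counts the linear sheets of the cusp that the Mahler volume of \(P(c)\) has at \(c=0\).

The second main result, on which the first rests, is that the \(d\)-cube has \((2^{-d}d!\,e^{O(\log^2d)})^{2^d}\) regular triangulations. The same estimate holds for their isomorphism classes and for all regular subdivisions. The lower bound comes from one lifting of the cube in which almost every vertex controls almost \(d!/2^d\) flips of its own. Finally, we show that this expression also gives the number of monomials, and of extreme monomials, of the \(2\times\dots\times2\) hyperdeterminant with \(d\) factors.
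\end{abstract}

\tableofcontents

\section{Introduction}

The Mahler volume of an origin-symmetric convex body \(K\subset\R^n\) is
\[
\mathcal V_M(K)=\vol(K)\vol(K^\circ).
\]
Mahler conjectured that it is never smaller than its value \(4^n/n!\) at the cube \(\mathcal C_n=[-1,1]^n\). Strict local minimality was proved for the cube by Nazarov--Petrov--Ryabogin--Zvavitch~\cite{NPRZ} and for Hanner polytopes by Kim~\cite{Kim}. Iriyeh--Shibata~\cite{IS} settled dimension three, and a proof in all dimensions has been announced in~\cite{OAI}. Our subject is the shape of the singularity of \(\mathcal V_M\) at the cube, and we use none of these results.

We work on the \emph{isovertex radial stratum} of Jim\'enez Cuevas~\cite{JC}. Put \(Q_n=\{\pm1\}^n\) with \(n\ge3\). Let \(E_n\) be the space of even functions on \(Q_n\), and let \(\mathbf1^\perp\subset E_n\) consist of those with sum zero. For \(c\in E_n\) with all \(c_q>-1\), set
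\[
P(c)=\conv\{(1+c_q)q:q\in Q_n\}.
\]
Following an observation of Parker, it is shown in~\cite{JC} that \(\mathcal V_M(P(c))\) has a cusp at \(c=0\): the facets of the cube fold, and the Mahler volume grows linearly on \(\mathbf1^\perp\). The possible foldings are listed there for \(n=3\), while the estimates for general \(n\) avoid such a list. We ask how long the list would be. \emph{How many sheets meet at the cusp, and into how many different polytopes can the cube break?}

The answer is expressed through
\[
\Lambda_n:=\log\frac{n!}{2^n}=n\log n-n\log(2e)+O(\log n).
\]
Let \(K_n\) be the number of maximal cones on which the one-sided derivative of \(\mathcal V_M\circ P\) at the origin is linear. The first main result, Theorem~\ref{thm:stratum}, gives
\[
\log K_n=2^{n-1}\bigl(\Lambda_n+O(\log^2n)\bigr).
\]
It gives the same formula for the unlabelled simplicial types that occur in every neighbourhood of the cube, and for all labelled types on the whole stratum. To this precision, an arbitrarily small neighbourhood of the cube is as rich as the entire family.

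The second main result concerns a single facet. If \(R_d\) is the number of regular triangulations of \(\{0,1\}^d\), then Theorem~\ref{thm:cube} states that
\[
\log R_d=2^d\bigl(\Lambda_d+O(\log^2d)\bigr),
\qquad\text{so that}\qquad
R_d^{\,1/(d2^d)}\sim\frac d{2e}.
\]
Theorem~\ref{thm:hyperdet} transfers this count to the monomials of the hyperdeterminant \(\Det_d\) of format \(2\times\dots\times2\), and to the vertices of its Newton polytope.

The upper bounds count integer vectors. For the lower bound we reserve a fraction \(O(1/d)\) of the vertices and use them to measure the heights of all the others. Each remaining height is compared with almost \(d!/2^d\) distinct thresholds, and the triangulation records the outcome of every comparison.

\paragraph{Relation to earlier work.}
The values \(R_3=74\) and \(R_4=87\,959\,448\) are known. The latter was computed by Pfeifle--Rambau and confirmed by Huggins--Sturmfels--Yu--Yuster~\cite{HSYY}. In answer to a challenge of Gel'fand, the same paper finds that \(\Det_4\) has \(2\,894\,276\) monomials, of which \(25\,448\) are extreme. The number \(R_d\) also counts the generic shapes of biallelic fitness landscapes on \(d\) loci~\cite{BPS}. We know of no earlier determination of the order of growth of the logarithm of any of these sequences.

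Bounding regular triangulations by counting integer GKZ vectors is not new; see Demirtas--McAllister--Rios-Tascon~\cite{DMR}. Section~\ref{sec:upper} extends that argument to subdivisions. Padrol--Philippe--Santos~\cite{PPS} obtain many regular triangulations in fixed dimension by sliding one height through a sequence of flips, and Allamigeon--Chen--Gaubert--Goaoc~\cite{ACGG} treat products of two simplices. Our supply of simplices is the lifted staircase triangulation of a subcube of logarithmic codimension. Castillo--Ferroni~\cite{CF} used that idea to build \(0/1\)-polytopes with almost factorially many facets. We also use a simple case of the fact that \(0/1\) linear systems can have exponentially large solutions; see Alon--V\~u~\cite{AV}. The main new step is Proposition~\ref{prop:circuits}, which makes the flips belonging to different vertices independent.

\subsection{A labelling warning}

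A complex on \(2^d\) vertices can be labelled in \((2^d)!\) ways, and \(\log(2^d)!\sim2^dd\log2\). This has the same order as the second term of \(2^d\Lambda_d\). The unlabelled statements therefore do not follow from the labelled ones by division. Lemma~\ref{lem:labels} shows that the triangulations we construct nearly determine their own labels.

Logarithms are natural unless a base is shown. The implied constants in all counting estimates are absolute.

\section{Regular Subdivisions and the Radial Stratum}

Let \(A\subset\R^d\) be finite and affinely spanning, and let \(\omega:A\to\R\) be a height function. Write \(U_\omega\) for its least concave majorant on \(\conv A\), and set \(I_A(\omega)=\int_{\conv A}U_\omega\).

\begin{definition}[Cells and circuits]
A \emph{cell} of \(\omega\) is a nonempty set \(\{v\in A:\ell(v)=\omega(v)\}\), where \(\ell\) is affine and \(\ell\ge\omega\) on \(A\). The family \(\cS(\omega)\) of cells is a \emph{regular subdivision}. It is a \emph{regular triangulation} if all cells are affinely independent. A \emph{circuit} is a minimal affinely dependent set \(Z\subset A\). Its affine dependence \(\lambda_Z\in\R^A\) is unique up to a scalar and has support \(Z\). We call \(\omega\) \emph{generic} if \(\langle\lambda_Z,\omega\rangle\ne0\) for every circuit \(Z\).
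\end{definition}

A circuit contained in a cell satisfies \(\langle\lambda_Z,\omega\rangle=0\), so generic heights induce triangulations. We use two standard facts; see \cite[Chapter~7]{GKZ} and \cite[Chapters~2 and~5]{DRS}.

\begin{itemize}
\item[(F1)] The convex hulls of the maximal cells are the maximal domains on which \(U_\omega\) is affine. They are \(d\)-dimensional and cover \(\conv A\). The cells are the intersections of the maximal cells with the nonempty faces of their hulls. If \(F\) is the part of \(A\) on a face of \(\conv A\), the cells of \(\omega|_F\) are the cells of \(\omega\) contained in \(F\).
\item[(F2)] The function \(I_A\) is convex and piecewise linear. For each regular triangulation \(T\), the set \(\{\omega:\cS(\omega)=T\}\) is an open convex cone. The closures of these cones are the distinct maximal cones of linearity of \(I_A\).
\end{itemize}

The \emph{label} of a face of \(P(c)\) is the set of \(q\in Q_n\) for which \((1+c_q)q\) lies on it. The \emph{labelled type} of \(P(c)\) is the family of labels of its facets. In the rest of this section \(F\) runs over the \(2n\) sets \(\{q\in Q_n:q_i=\pm1\}\). Each restriction map \(E_n\to\R^F\) is a linear isomorphism.

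\begin{lemma}[Faces in reciprocal coordinates]
\label{lem:faces}
Let \(c\in E_n\) be sufficiently small, and put \(\hat c=c/(1+c)\). The labels of the nonempty proper faces of \(P(c)\) are exactly the cells of the functions \(\hat c|_F\). Moreover,
\begin{equation}
\label{eq:volume}
\vol P(c)=\frac1n\sum_F\int_{\conv F}\bigl(1-U_{\hat c|_F}(x)\bigr)^{-n}\,dx.
\end{equation}
\end{lemma}

\begin{proof}
We have \(P(c)^\circ=\{y:\langle y,q\rangle\le1-\hat c_q\text{ for all }q\}\). Let \(C\) be a maximal cell of \(\hat c|_F\), with affine majorant \(\ell\). Since \(\ell\) interpolates \(\hat c\) on one of finitely many affine bases, it is \(O_n(\|c\|_\infty)\) on \(F\). Define \(y\in\R^n\) by \(\langle y,q\rangle=1-\ell(q)\) for \(q\in F\). The inequalities defining \(P(c)^\circ\) hold on \(F\), with equality exactly on \(C\). They are strict on \(-F\), where \(\langle y,q\rangle\) is close to \(-1\). Hence \(C\) labels a facet.

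The cones over these cells cover \(\R^n\), so there are no other facets. Each facet is a cross-section of the cone over its label, so its faces are given by (F1). Finally, the radial function of \(P(c)\) at \(x\in\conv C\) is \(1/(1-\ell(x))\). Integration in the coordinates \(sx\), with Jacobian \(s^{n-1}\), gives~\eqref{eq:volume}.
\end{proof}

The \emph{pocket functional} of~\cite{JC} is \(\Phi(a)=I_F(a)-\sum_{q\in F}a_q\). It is used there as a lower bound; by~\eqref{eq:volume} it is exact to first order.

\begin{proposition}[Sheets of the cusp]
\label{prop:sheets}
For every \(u\in E_n\),
\[
J_n(u):=\lim_{t\downarrow0}\frac{\mathcal V_M(P(tu))-\mathcal V_M(\mathcal C_n)}t
=\frac{2^n}{n!}\sum_F\Phi(u|_F).
\]
The maximal cones of linearity of \(J_n\), which we call \emph{sheets}, correspond bijectively to the labelled types of the simplicial polytopes \(P(c)\) with \(c\) small. Each such type occurs in every neighbourhood of \(0\) in \(\mathbf1^\perp\).
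\end{proposition}

\begin{proof}
By~\eqref{eq:volume}, the right derivative of \(\vol P(tu)\) at \(0\) is \(\sum_FI_F(u|_F)\). The facets of \(\mathcal C_n^\circ\) have area \(\sqrt n/(n-1)!\) and move with normal velocities \(-u_q/\sqrt n\). So the derivative of \(\vol P(tu)^\circ\) is \(-\sum_qu_q/(n-1)!\); see also \cite[Section~6]{JC}. Each \(q\) lies in \(n\) of the sets \(F\), and the product rule gives the formula.

Consider the tuples \((\cS(u|_F))_F\) that consist of triangulations. By (F2), each occurs on an open convex cone in \(E_n\) where \(J_n\) is linear, and the union of these cones is dense. Suppose the same linear form represents \(J_n\) on two of them. By convexity it represents \(J_n\) on their convex hull. Every convex summand \(\Phi(u|_F)\) is then linear there, so the two tuples agree by (F2). Thus the sheets correspond to these tuples.

By Lemma~\ref{lem:faces}, the tuples correspond to the labelled simplicial types near the cube. The tuple of \(u\) is realised by \(c=tu/(1-tu)\) for all small \(t>0\). If \(\bar c\) is the mean of \(c\), then \((c-\bar c)/(1+\bar c)\) lies in \(\mathbf1^\perp\) and defines a homothetic polytope.
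\end{proof}

\begin{remark}[Dimension three]
For \(n=3\), each pair of opposite squares chooses a diagonal independently, so \(K_3=8\). The cubic walls of \cite[Section~9]{JC} are given by linear equations in \(\hat c\), and the thin chambers found there repeat types already seen along rays.
\end{remark}

\section{The Lattice Upper Bound}
\label{sec:upper}

\begin{lemma}[Integer codes for subdivisions]
\label{lem:code}
Let \(\Vol\) be a positive multiple of Lebesgue measure on \(\R^d\) that is an integer on every simplex with vertices in \(A\), and put \(V=\Vol(\conv A)\). Partition \(A\) into \(k\) classes. The heights \(\omega\) that are constant on each class and satisfy \(U_\omega=\omega\) on \(A\) induce at most
\[
\binom{(d+1)^2V+k-1}{k-1}
\]
regular subdivisions.
\end{lemma}

\begin{proof}
Let \(\cS\) be one of these subdivisions. In each maximal cell \(C\) choose an affine basis \(v_0,\dots,v_d\). For each \(i\), dissect \(\conv C\) into a family \(T_{C,i}\) of \(d\)-simplices with vertices in \(C\), all having \(v_i\) as a vertex. This is done by triangulating the facets that miss \(v_i\) and coning from \(v_i\). Define
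\[
\psi_\cS(v)=\sum_C\sum_{i=0}^d\ \sum_{\substack{\sigma\in T_{C,i}\\ v\text{ a vertex of }\sigma}}\Vol(\sigma).
\]
These are nonnegative integers with sum \((d+1)^2V\).

For any \(\omega'\), the affine interpolant of \(\omega'\) on a simplex lies below \(U_{\omega'}\). Integrating gives
\begin{equation}
\label{eq:code}
\langle\psi_\cS,\omega'\rangle\le(d+1)^2\int U_{\omega'}\,d\Vol,
\end{equation}
with equality if \(\cS(\omega')=\cS\). Conversely, suppose equality holds. Then \(U_{\omega'}\) is affine on every simplex of every \(T_{C,i}\). Almost every \(x\in\conv C\) is interior to a simplex of \(T_{C,i}\) for each \(i\). The affine function that equals \(U_{\omega'}\) near such an \(x\) therefore equals \(U_{\omega'}\) at \(v_0,\dots,v_d\), and so does not depend on \(x\). Hence \(U_{\omega'}\) is affine on \(\conv C\).

Now let \(\cS=\cS(\omega)\) and \(\cS'=\cS(\omega')\), with heights as in the statement. Suppose \(\psi_\cS\) and \(\psi_{\cS'}\) have the same sum on each class. Then equality holds in~\eqref{eq:code}, and also with the roles reversed. So \(U_\omega\) and \(U_{\omega'}\) have the same maximal domains of affinity. Since \(U_\omega=\omega\) on \(A\), the maximal cells of \(\omega\) are the intersections of \(A\) with these domains, and likewise for \(\omega'\). Thus \(\cS=\cS'\). The stated binomial coefficient counts the possible class sums.
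\end{proof}

\begin{proposition}[Upper bounds]
\label{prop:upper}
The number of regular subdivisions of \(\{0,1\}^d\) is at most \(\exp\bigl(2^d(\Lambda_d+O(\log d))\bigr)\). The number of labelled types of \(P(c)\), over all \(c\in E_n\) with \(c>-1\), is at most \(\exp\bigl(2^{n-1}(\Lambda_n+O(\log n))\bigr)\).
\end{proposition}

\begin{proof}
We use \(\binom{S+j}j\le(e(1+S/j))^j\). For the cube, all points are extreme, and Lemma~\ref{lem:code} applies with \(V=d!\) and \(k=2^d\).

For the stratum take \(A=Q_n\cup\{0\}\), with \(\omega(0)=0\) and \(\omega(q)=-1/(1+c_q)\). Then \(U_\omega=\omega\) on \(A\). The affine majorants of \(\omega\) vanishing at \(0\) are the functions \(-\langle y,\cdot\rangle\) with \(y\in P(c)^\circ\). So the cells containing \(0\) determine the labelled type. The set \(A\) lies in the lattice of integer vectors whose coordinates all have the same parity, which has index \(2^{n-1}\) in \(\mathbb Z^n\). We may therefore take \(\Vol=2^{1-n}n!\vol\) and \(V=2\cdot n!\). The classes are \(\{0\}\) and the antipodal pairs, so \(k=2^{n-1}+1\).
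\end{proof}

\section{A Lifting with Many Flat Circuits}

We shall write the cube as \(Y\times Y'\times X\), where \(Y\) and \(Y'\) have logarithmic dimension. Each copy of \(X\) is a \emph{layer}. A few layers carry special heights, called rulers. The factors \(Y\) and \(Y'\) serve to place almost every other layer next to a copy of every ruler.

\subsection{Rulers}

\begin{lemma}[Polynomially many rulers]
\label{lem:rulers}
Let \(m\ge2\), \(s=\lfloor\log_2m\rfloor+1\), \(D=m+2s+2\) and \(X=\{0,1\}^D\). There are functions \(g_1,\dots,g_L:X\to\R\), with \(2\le L\le2^{10}m^6\), such that every \(x\in X\) admits at least \(m!/2^m\) affine bases \(\sigma\subset X\) with the following properties.
\begin{enumerate}
\item All barycentric coordinates of \(x\) with respect to \(\sigma\) are nonzero.
\item There are an index \(l\) and an affine function \(\ell\) such that, on \(X\), we have \(\ell\ge g_l\) with equality exactly on \(\sigma\), and \(\ell\ge0\) with equality exactly at \(x\).
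\end{enumerate}
\end{lemma}

\begin{proof}
Write points of \(X\) as \((u,y)\in\{0,1\}^{2s+2}\times\{0,1\}^m\).

\emph{Step 1: Anchors.}
Let \(e_0,e_0',\dots,e_s,e_s'\) be the standard basis of \(\R^{2s+2}\), and put \(e_{s+1}=e_{s+1}'=0\). The vectors
\[
b_j=e_j+e_{j+1}+e_{j+1}',\qquad b_j'=e_j'+e_{j+1}+e_{j+1}'\qquad(0\le j\le s)
\]
form a basis, since their matrix is unitriangular. Let \(\delta_0=0\). For \(1\le j\le s\), let \(\delta_j\in\{0,1\}^m\) have the \(j\)-th binary digit of \(i\) as its \(i\)-th entry. The \(2s+2\) points \((b_j,\delta_j)\) and \((b_j',\delta_j)\) are the \emph{anchors}. Telescoping gives
\begin{equation}
\label{eq:anchors}
\sum_{j=0}^s(-2)^j\bigl((b_j,\delta_j)+(b_j',\delta_j)\bigr)=(u_*,w),
\end{equation}
where \(u_*=e_0+e_0'\) and \(w=2\sum_{j=1}^s(-2)^j\delta_j\). Different sets of powers of \(-2\) have different sums. So the entries of \(w\) are distinct nonzero multiples of \(4\). They satisfy \(|w_i|<2^{s+2}\le8m\).

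\emph{Step 2: The bases.}
For a permutation \(\pi\) of \(\{1,\dots,m\}\) and \(0\le k\le m\), let \(y^k\) be the indicator vector of \(\{\pi(1),\dots,\pi(k)\}\). The points \((0,y^0),\dots,(0,y^m)\) and the anchors form an affine basis \(\sigma_\pi\). Different permutations give different bases.

Fix \(0\le r\le m\), and put \(x=(u_*,y^r)\) and \(z=y^r-w\). The entries of \(z\) are distinct, nonzero, and congruent to \(0\) or \(1\) modulo \(4\). By~\eqref{eq:anchors}, the barycentric coordinates of \(x\) at the anchors are the numbers \((-2)^j\). The coordinate at \((0,y^k)\) is \(z_{\pi(k)}-z_{\pi(k+1)}\) for \(1\le k<m\), and \(z_{\pi(m)}\) for \(k=m\). All of these are nonzero. The coordinate at the origin \((0,y^0)\) is
\[
1-z_{\pi(1)}-2\sum_{j=0}^s(-2)^j\equiv3-z_{\pi(1)}\not\equiv0\pmod4.
\]
This proves (1) for the pair \((x,\sigma_\pi)\).

\emph{Step 3: The heights.}
Define \(\theta\in\mathbb Z^m\) by \(\theta_{\pi(k)}=2(k-r)-1\). These numbers increase strictly with \(k\), so for \(y\in\{0,1\}^m\),
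\begin{equation}
\label{eq:stair}
r^2+\langle\theta,y\rangle\ge(\|y\|_1-r)^2,
\end{equation}
with equality exactly at \(y^0,\dots,y^m\). Define \(\xi\in\R^{2s+2}\) by
\[
\langle\xi,b_j\rangle=\langle\xi,b_j'\rangle=-\langle\theta,\delta_j\rangle\qquad(0\le j\le s).
\]
Fix a constant \(K\) larger than \(\|\xi\|_\infty\) for all \(\pi\) and \(r\), and set
\[
\ell(u,y)=r^2+\langle\theta,y\rangle+\langle\xi,u-u_*\rangle+K\|u-u_*\|_1.
\]
On \(X\) this is an affine function. By~\eqref{eq:stair} and the choice of \(K\), it is nonnegative and vanishes only at \(x\).

By~\eqref{eq:anchors}, the number \(t:=\langle\xi,u_*\rangle\) equals \(-\langle\theta,w\rangle\). It is therefore an integer with \(|t|\le16m^3\). Define
\[
g_{r,t}(u,y)=
\begin{cases}
(\|y\|_1-r)^2-t+2K,&u=0,\\
r^2-t+K\|u-u_*\|_1,&(u,y)\text{ is an anchor},\\
-1,&\text{otherwise}.
\end{cases}
\]
Then \(\ell\ge g_{r,t}\), with equality exactly on \(\sigma_\pi\). This proves (2), and \(g_{r,t}\) depends on \(\pi\) only through \(t\).

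\emph{Step 4: Counting.}
A point \((u_*,y)\) with \(\|y\|_1=r\) arises from \(r!(m-r)!\ge m!/2^m\) permutations. Every point of \(X\) is brought to this form by one of the \(2^{2s+2}\le16m^2\) reflections in the \(u\)-coordinates. Let \(g_1,\dots,g_L\) list the compositions of these reflections with the functions \(g_{r,t}\), for \(0\le r\le m\) and integers \(|t|\le16m^3\). Then \(L\le16m^2(m+1)(32m^3+1)\le2^{10}m^6\).
\end{proof}

\subsection{Hubs}

In any cube \(\{0,1\}^p\), write \(\nu_0=(0,\dots,0)\) and \(\nu_1=(1,\dots,1)\).

\begin{lemma}[Hubs joined to almost every vertex]
\label{lem:hubs}
Let \(L\ge2\) and \(Y=\{0,1\}^p\), and suppose \(\varepsilon:=L(L+1)(3/4)^p<1\). There are distinct points \(\rho_1,\dots,\rho_L\in Y\setminus\{\nu_0,\nu_1\}\), a height function \(H\) on \(Y\), and a set
\[
G\subset Y\setminus\{\nu_0,\nu_1,\rho_1,\dots,\rho_L\},\qquad|G|\ge(1-\varepsilon)2^p,
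\]
such that \(\{a,\rho_l,\nu_0,\nu_1\}\) is an affinely independent cell of \(H\) for all \(a\in G\) and all \(l\).
\end{lemma}

\begin{proof}
Given \(\rho_1,\dots,\rho_L\), call \(a\) \emph{good} if for every \(l\), and every \(q\) among \(\nu_0\), \(\nu_1\) and the \(\rho_k\) with \(k\ne l\), some coordinate satisfies \(a_i=(\rho_l)_i\ne q_i\). If \(a\) and the \(\rho_l\) are independent and uniform, each of these \(L(L+1)\) conditions fails with probability \((3/4)^p\). So we can fix the \(\rho_l\) in such a way that the set \(G\) of good points has the stated size. For a good \(a\), the conditions force \(a,\nu_0,\nu_1,\rho_1,\dots,\rho_L\) to be distinct; here \(L\ge2\) is used.

Put \(\beta=1/(4p)\). Let \(H\) equal \(1/2\) at \(\nu_0\) and \(\nu_1\), equal \(\beta\) at each \(\rho_l\), and vanish elsewhere. Fix \(a\in G\) and \(l\). The coordinates split into three nonempty sets
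\[
\Delta=\{i:a_i\ne(\rho_l)_i\},\qquad
\Delta_j=\{i:a_i=(\rho_l)_i=j\}\quad(j=0,1).
\]
Taking one coordinate from each set shows that \(a,\rho_l,\nu_1\) are linearly independent. This gives the affine independence.

Define a probability measure \(\mu\) on the coordinates as follows. Spread mass \(\beta\) evenly over \(\Delta\). Then spread evenly over each \(\Delta_j\) the mass needed to make \(\mu\{i:a_i=j\}=1/2\). Every coordinate has positive mass, and those outside \(\Delta\) have mass at least \((1/2-\beta)/p>\beta\).

The function \(\alpha(q)=\mu\{i:q_i\ne a_i\}\) is affine and nonnegative on \(Y\), and it vanishes only at \(a\). It equals \(1/2\) at \(\nu_0\) and \(\nu_1\), and \(\beta\) at \(\rho_l\). Since \(a\) is good, it exceeds \(\beta\) at every other \(\rho_k\). Hence \(\alpha\ge H\), with equality exactly on \(\{a,\rho_l,\nu_0,\nu_1\}\).
\end{proof}

\subsection{Assembly}

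\begin{proposition}[Private flat circuits]
\label{prop:circuits}
Let \(d\) be sufficiently large, \(A=\{0,1\}^d\) and \(m=d-\lceil100\log d\rceil\). There exist a height function \(\omega_0\) on \(A\), a set \(B\subset A\) with \(|B|\le2^{d+1}/d\), and a coordinate projection \(\kappa:A\to\{0,1\}^D\) with \(D\ge m\), such that the following holds. Every \(v\in A\setminus B\) has a family \(\cZ_v\) of at least \(m!/2^m\) circuits \(Z\) satisfying:
\begin{enumerate}
\item \(Z\) is a cell of \(\omega_0\), and \(Z\setminus B=\{v\}\).
\item \(Z\) lies in no proper face of the cube.
\item There is a set \(\tau\subset Z\cap B\) such that \(\lambda_Z\) takes both signs on \(Z\setminus(\tau\cup\{v\})\), and such that \(\kappa(v')=\kappa(v)\) whenever \(v'\notin B\) and \(\tau\cup\{v'\}\) lies in a cell of \(\omega_0\).
\end{enumerate}
\end{proposition}

Property (1) gives the labelled count. Property (2) is used for the hyperdeterminant, and property (3) for removing labels.

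\begin{proof}
\emph{Step 1: The heights.}
Take \(X\), \(D\) and \(g_1,\dots,g_L\) from Lemma~\ref{lem:rulers}. For large \(d\) we can write \(d-D=p+p'\) with \(p,p'\ge48\log d\). Since \(L(L+1)=O(d^{12})\) and \(48\log(4/3)>13\), Lemma~\ref{lem:hubs} applies to \(Y=\{0,1\}^p\) and \(Y'=\{0,1\}^{p'}\) with \(\varepsilon\le1/d\). Denote the resulting data by \((\rho_l,H,G)\) and \((\rho_l',H',G')\).

Write \(A=Y\times Y'\times X\), let \(\kappa\) be the projection to \(X\), and let \(B\) be the complement of \(G\times G'\times X\). Then \(|B|\le2^{d+1}/d\). Call the following pairs in \(Y\times Y'\) \emph{pinned}, where \(1\le l\le L\) and \(b\in G'\):
\[
(\nu_0,\rho_l'),\quad(\nu_0,\nu_0),\quad(\nu_1,\nu_0),\quad(\nu_1,\nu_1),\quad(\rho_1,\nu_1),\quad(\rho_1,b).
\]
Fix one function \(\ell\) for each pair \((x,\sigma)\) in Lemma~\ref{lem:rulers}, and let \(M\) exceed all the values \(\ell(0)\). Define
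\[
f(a,b,x)=
\begin{cases}
0,&a\in G,\ b\in G',\\
g_l(x),&a\in G,\ b=\rho_l',\\
0,&(a,b)\text{ is pinned and }x=0,\\
-M,&\text{otherwise},
\end{cases}
\]
and set \(\omega_0(a,b,x)=M'\bigl(H(a)+H'(b)\bigr)+f(a,b,x)\), with \(M'\) large.

\emph{Step 2: The cells.}
Fix \(v=(a,b,x)\notin B\), and take \(\sigma,l,\ell\) for \(x\) from Lemma~\ref{lem:rulers}. The sets
\[
C=\{a,\nu_0,\nu_1,\rho_1\},\qquad C'=\{b,\rho_l',\nu_0,\nu_1\}
\]
are affinely independent cells of \(H\) and \(H'\). Let \(\alpha\) and \(\alpha'\) be affine majorants defining them. Let \(Z\subset C\times C'\times X\) be the set whose layers are given by the table
\[
\begin{array}{c|cccc}
&b&\rho_l'&\nu_0&\nu_1\\\hline
a&\{x\}&\sigma&\varnothing&\varnothing\\
\nu_0&\varnothing&\{0\}&\{0\}&\varnothing\\
\nu_1&\varnothing&\varnothing&\{0\}&\{0\}\\
\rho_1&\{0\}&\varnothing&\varnothing&\{0\}
\end{array}
\]
The six entries \(\{0\}\) sit exactly at the pinned pairs in \(C\times C'\), and \(f=-M\) on the layers marked \(\varnothing\).

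Let \(\chi\) be an affine function on \(Y\) that equals \(0\) at \(a\) and \(1\) on \(C\setminus\{a\}\). Put
\[
\tilde\ell(a',b',x')=\ell(x')-\ell(0)\chi(a').
\]
In the first row of the table, \(\tilde\ell=\ell\ge0\). In the other rows, \(\tilde\ell=\ell-\ell(0)>-M\), and this vanishes at \(x'=0\). By Lemma~\ref{lem:rulers}(2), we get \(\tilde\ell\ge f\) on \(C\times C'\times X\), with equality exactly on \(Z\).

The function \(\alpha+\alpha'-H-H'\) vanishes on \(C\times C'\) and is positive elsewhere. So, for large \(M'\), the affine function \(M'(\alpha+\alpha')+\tilde\ell\) majorises \(\omega_0\) with equality exactly on \(Z\). One value of \(M'\) serves for the finitely many pairs \((v,\sigma)\). The table shows that \(Z\setminus B=\{v\}\), which proves (1). Different bases \(\sigma\) give different sets \(Z\), and these sets form \(\cZ_v\).

\emph{Step 3: Each \(Z\) is a circuit.}
Let \(\lambda\) be an affine dependence on \(Z\), and sum it over each layer. Since \(C\) and \(C'\) are affinely independent, the resulting array has zero row and column sums. The eight occupied positions form a single cycle, so the layer sums are alternately \(\lambda(v)\) and \(-\lambda(v)\). The \(X\)-component of the dependence then forces the coefficients on \(\sigma\) to be \(-\lambda(v)\) times the barycentric coordinates of \(x\). Conversely, these values define a dependence. It has full support by Lemma~\ref{lem:rulers}(1), so \(Z\) is a circuit.

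\emph{Step 4: Properties (2) and (3).}
The projections of \(Z\) to \(Y\) and \(Y'\) contain \(\nu_0\) and \(\nu_1\), and its projection to \(X\) contains an affine basis. Hence no coordinate is constant on \(Z\), which is (2).

Put \(\tau=\{(a,\rho_l')\}\times\sigma\). By Step~3, \(\lambda_Z\) takes both signs on the six remaining points of \(Z\setminus\{v\}\). Suppose an affine majorant of \(\omega_0\) equals \(\omega_0\) on \(\tau\cup\{v'\}\), where \(v'\notin B\). Since \(\sigma\) is an affine basis on which \(g_l=\ell\), the majorant equals \(\ell\) plus a constant on each layer. On the layer of \(v'\) the function \(\omega_0\) is constant. So \(\kappa(v')\) minimises \(\ell\) on \(X\), and therefore equals \(x\).
\end{proof}

\section{Counting Triangulations of the Cube}

Keep the notation of Proposition~\ref{prop:circuits}. Put \(\cZ=\bigcup_v\cZ_v\), and normalise \(\lambda_Z(v)=1\) for \(Z\in\cZ_v\).

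\begin{lemma}[The triangulation records every sign]
\label{lem:signs}
There is an open ball \(W\) centred at \(\omega_0\) such that, for every generic \(\omega\in W\):
\begin{enumerate}
\item Each cell of \(\omega\) lies in a cell of \(\omega_0\).
\item For \(z\in Z\in\cZ\), the set \(Z\setminus\{z\}\) is a cell of \(\omega\) if and only if \(\lambda_Z(z)\langle\lambda_Z,\omega\rangle<0\).
\end{enumerate}
\end{lemma}

\begin{proof}
If an affine basis lies in no cell of \(\omega_0\), then the interpolant of \(\omega_0\) on it is strictly below \(\omega_0\) at some point of \(A\). This persists near \(\omega_0\), which proves (1).

Any affine function \(\ell\) that agrees with \(\omega\) on \(Z\setminus\{z\}\) satisfies
\[
\langle\lambda_Z,\omega\rangle=\lambda_Z(z)\bigl(\omega(z)-\ell(z)\bigr).
\]
So the sign condition in (2) says that \(\ell(z)>\omega(z)\), and it is necessary. Since \(Z\setminus\{z\}\) is affinely independent, we can choose such an \(\ell\) continuously in \(\omega\), starting from a majorant that defines the cell \(Z\) of \(\omega_0\). Near \(\omega_0\) it remains strictly above \(\omega\) on \(A\setminus Z\). Hence the condition is also sufficient.
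\end{proof}

\begin{lemma}[Independent thresholds]
\label{lem:many}
There is a finite set \(\Omega\subset W\) of generic heights whose sign vectors \((\operatorname{sign}\langle\lambda_Z,\omega\rangle)_{Z\in\cZ}\) are pairwise different, and
\[
\log|\Omega|\ge2^d\bigl(\Lambda_d-O(\log^2d)\bigr).
\]
The triangulations \(\cS(\omega)\), \(\omega\in\Omega\), are pairwise different.
\end{lemma}

\begin{proof}
For \(Z\in\cZ_v\), Proposition~\ref{prop:circuits}(1) gives
\[
\langle\lambda_Z,\omega_0+\eta\rangle=\eta(v)-t_Z(\eta|_B),
\]
where \(t_Z\) is a linear form with support \(Z\cap B\). For fixed \(v\) these forms are distinct. Choose \(\eta|_B\) so that, for every \(v\), their values are distinct. These values cut the line into \(|\cZ_v|+1\) open intervals. We may place each \(\eta(v)\) in any one of its intervals, independently of the other vertices, and different choices give different sign vectors.

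Scaling \(\eta\) down and perturbing it slightly keeps the signs and makes \(\omega_0+\eta\) a generic point of \(W\). We obtain
\[
\log|\Omega|\ge|A\setminus B|\,\Lambda_m\ge2^d(1-2/d)\Lambda_m.
\]
Now use \(\Lambda_m\le d\log d\) and \(\Lambda_d-\Lambda_m\le(d-m)\log d=O(\log^2d)\). The last assertion follows from Lemma~\ref{lem:signs}(2).
\end{proof}

\begin{lemma}[Recovering the labels]
\label{lem:labels}
At most \(\exp(O(2^d\log d))\) of the triangulations \(\cS(\omega)\), \(\omega\in\Omega\), are isomorphic to any given abstract simplicial complex.
\end{lemma}

\begin{proof}
Let \(T,T'\) be two of these triangulations, and let \(\gamma:T\to T'\) be an isomorphism that fixes \(B\) pointwise. Take \(v\notin B\), a circuit \(Z\in\cZ_v\), and the set \(\tau\) of Proposition~\ref{prop:circuits}(3). Since \(\lambda_Z\) takes both signs outside \(\tau\cup\{v\}\), Lemma~\ref{lem:signs}(2) shows that \(\tau\cup\{v\}\) lies in a simplex of \(T\). So \(\tau\cup\{\gamma(v)\}\) lies in a simplex of \(T'\), and hence in a cell of \(\omega_0\). As \(\gamma(v)\notin B\), we conclude that \(\kappa(\gamma(v))=\kappa(v)\). At most \((2^{d-D})^{2^d}\) permutations of \(A\) preserve \(\kappa\).

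Now fix an abstract complex. Consider the bijections \(\varphi\) from its vertex set to \(A\) that carry it to one of our triangulations. There are at most \(2^{d|B|}\le2^{2^{d+1}}\) possibilities for \(\varphi^{-1}|_B\). Two bijections with the same \(\varphi^{-1}|_B\) differ by a map \(\gamma\) as above. Since \(d-D=O(\log d)\), the bound follows.
\end{proof}

\begin{theorem}[Regular triangulations of the cube]
\label{thm:cube}
Let \(X_d\) be any one of the following numbers attached to \(\{0,1\}^d\):
\begin{enumerate}
\item the number of regular triangulations up to abstract simplicial isomorphism;
\item the number \(R_d\) of regular triangulations;
\item the number of regular subdivisions.
\end{enumerate}
Then
\[
\Lambda_d-O(\log^2d)\le2^{-d}\log X_d\le\Lambda_d+O(\log d).
\]
\end{theorem}

\begin{proof}
Each of the three numbers is at most the next. Lemmas~\ref{lem:many} and~\ref{lem:labels} bound the first from below, and Proposition~\ref{prop:upper} bounds the third from above.
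\end{proof}

\section{Counting the sheets of the cusp}

\begin{theorem}[Combinatorial types on the radial stratum]
\label{thm:stratum}
Let \(N_n\) be any one of the following:
\begin{enumerate}
\item the number of unlabelled combinatorial types of simplicial polytopes that occur as \(P(c)\) in every neighbourhood of \(0\) in \(\mathbf1^\perp\);
\item the number \(K_n\) of sheets of \(J_n\);
\item the number of labelled types of \(P(c)\), over all \(c\in E_n\) with \(c>-1\).
\end{enumerate}
Then
\[
\Lambda_n-O(\log^2n)\le2^{1-n}\log N_n\le\Lambda_n+O(\log n).
\]
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:sheets}, each of the three numbers is at most the next. Proposition~\ref{prop:upper} gives the upper bound.

For the lower bound, fix \(F=\{q\in Q_n:q_n=1\}\) and a regular triangulation \(T\) of \(F\). The set of \(u\in E_n\) with \(\cS(u|_F)=T\) is open and nonempty. So it contains a \(u\) that is generic on all \(2n\) facets of the cube. For small \(t>0\), the polytope \(P(tu/(1-tu))\) has a type counted in (1). By Lemma~\ref{lem:faces} and (F1), the subcomplex of its boundary induced on \(F\) is \(T\).

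A complex on \(2^n\) vertices has at most \(2^{2^n}\) induced subcomplexes. Hence the number in (1) is at least \(2^{-2^n}\) times the number in Theorem~\ref{thm:cube}(1) for \(d=n-1\). Since \(\Lambda_{n-1}=\Lambda_n-O(\log n)\), the lower bound follows.
\end{proof}

\section{The hyperdeterminant as an algebraic consequence}

For \(d\ge2\), consider a multiaffine polynomial \(\sum_{v\in A}a_vx^v\), where \(A=\{0,1\}^d\). The hyperdeterminant \(\Det_d\) is the irreducible homogeneous polynomial in the \(a_v\), unique up to a scalar, that vanishes whenever this polynomial has a singular zero in \(\mathbb C^d\). A monomial of \(\Det_d\) is \emph{extreme} if its exponent is a vertex of the Newton polytope.

Attach to each nonempty face \(F\) of the cube the hyperdeterminant in the variables \(a_v\), \(v\in F\). By convention this is \(1\) for an edge and \(a_v\) for a vertex \(v\). Let \(h_F\) be the support function of its Newton polytope. Gel'fand--Kapranov--Zelevinsky \cite[Chapter~10, Theorems~1.2 and~1.4]{GKZ} show that the Minkowski sum of these Newton polytopes is the secondary polytope of the cube; see also \cite[Sections~1--2]{HSYY}. In terms of support functions,
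\begin{equation}
\label{eq:GKZ}
\sum_Fh_F(\omega|_F)=(d+1)!\,I_A(\omega),
\end{equation}
where the sum includes \(F=A\).

\begin{theorem}[Monomials of the hyperdeterminant]
\label{thm:hyperdet}
Let \(M_d\) be either the number of monomials or the number of extreme monomials of \(\Det_d\). Then
\[
\Lambda_d-O(\log^2d)\le2^{-d}\log M_d\le\Lambda_d+O(\log d).
\]
\end{theorem}

\begin{proof}
Taking \(\omega\equiv1\) in~\eqref{eq:GKZ} gives \(\deg\Det_d\le(d+1)!\). So there are at most \(\binom{(d+1)!+2^d}{2^d}\) monomials, which is the upper bound.

If \(\omega|_F\) is generic, then \(I_F\) is linear near \(\omega|_F\) by (F2). So is \(h_F\), because it is one of the convex summands in~\eqref{eq:GKZ} for the cube \(F\). In particular, each \(\omega\in\Omega\) lies in the interior of the normal cone at a vertex of the Newton polytope of \(\Det_d\). By Lemma~\ref{lem:many}, it suffices to show that these vertices are distinct.

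Suppose two points of \(\Omega\) lie in the same open normal cone \(\mathcal N\). They are on opposite sides of \(\lambda_Z^\perp\) for some \(Z\in\cZ\), so this hyperplane meets the open convex set \(\mathcal N\cap W\). Distinct circuits give distinct hyperplanes. Hence we can choose \(\omega_*\in\mathcal N\cap W\cap\lambda_Z^\perp\) on no other circuit hyperplane.

The function \(h_A\) is linear near \(\omega_*\), since \(\omega_*\in\mathcal N\). By Proposition~\ref{prop:circuits}(2), \(\omega_*\) is generic on every proper face, so all the other terms of~\eqref{eq:GKZ} are linear near \(\omega_*\) too. Thus \(I_A\) is linear near \(\omega_*\). But generic heights in \(W\) on the two sides of \(\lambda_Z^\perp\) induce different triangulations, by Lemma~\ref{lem:signs}(2). This contradicts (F2).
\end{proof}

\section{Conclusion and open problems}

The integrality of volumes allows each independent height about \(n!/2^n\) combinatorially distinguishable values. Theorems~\ref{thm:cube}, \ref{thm:stratum} and~\ref{thm:hyperdet} show that the cube attains this allowance, up to a quasipolynomial factor per height. The estimates are asymptotic, and the construction needs large dimensions.

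The following questions remain open.

\begin{enumerate}
\item Can the error \(O(\log^2n)\) be replaced by \(O(\log n)\)? Our loss comes from the \(O(\log n)\) coordinates that take no part in the staircase.
\item Does Theorem~\ref{thm:cube} hold for unimodular regular triangulations? The circuits used here have unbounded coefficients, so a different kind of ruler would be needed.
\item Determine the number of sheets on the radial strata of the other Hanner polytopes. Is it largest for the cube in every dimension?
\end{enumerate}

\end{document}
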